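\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bc}{\bm{c}}
\newcommand{\be}{\bm{e}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bor}{\bm{\beta}^{\mathrm{or}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Sharp thresholds for community detection with nodal information}
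\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The node-coupled stochastic block model of Weng and Feng links edges to communities and communities to nodal covariates, and leaves any further dependence between edges and covariates unspecified. Its likelihood estimators are known to recover the communities, and to estimate the regression coefficients with oracle efficiency, when the expected degree grows faster than $\log n$ and the covariates are sub-exponential. We find the sharp conditions. With only two moments, the three estimators have errors exponentially small in the degree. We identify the worst-case exponent, which can be strictly below the Chernoff--Hellinger divergence. We then show that some estimator of the coefficients is oracle efficient if and only if the degree exceeds half of the exact recovery threshold, with an explicit $\log\log n$ correction. Root-$n$ estimation has its own threshold, which can be lower when there are three or more communities. For bounded covariates satisfying an identification condition, we determine the local minimax rate.
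\end{abstract}

\section{Introduction.}

Many networks come with measurements on their nodes, such as the profiles of users or the keywords of papers. Two questions then arise together. One is which community each node belongs to. The other is how membership depends on the measurements. Both become harder as the network gets sparser, and it is natural to ask how many edges each of them requires.

For the stochastic block model without covariates, the first question is well understood. Early work on likelihood methods gave exact recovery and asymptotic normality for expected degrees of larger order than $\log n$ \citep{BC09,ZLZ12,BCCZ13}. The threshold for exact recovery was found by \citet{ABH16} and \citet{MNS16} for two communities, and by \citet{AS15} in general, in terms of the Chernoff--Hellinger divergence. The same divergence gives the optimal misclassification exponent \citep{ZZ16,YP16,GMZZ17}. \citet{ZL20} and \citet{Zhou26} attain the optimal error up to a constant factor, and \citet{LWY26} attain the optimal exponent by variational EM. Sharp results are also available with nodal information; see \citet{SN18}, \citet{DSMM18}, \citet{AFW22}, \citet{DFF23} and \citet{ADJP26}. These last works concern the labels, and they assume that edges and covariates are independent given the labels.

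That assumption fails, for instance, when a user's profile reflects whom the user is connected to. The node-coupled stochastic block model (NSBM) of \citet{WF16} does not impose it. The edges follow a block model, the labels follow a multi-logistic regression with coefficient $\bb$, and conditional independence serves only as a working assumption (their Remark~1). Let $d$ denote the order of the expected degree. Weng and Feng's main theorem states that if $d/\log n\to\infty$ and the covariates are sub-exponential, then maximum likelihood recovers all labels and estimates $\bb$ as efficiently as if the labels were observed. They obtain the same result for the variational and profile likelihood estimators. For smaller degrees they give bounds polynomial in $1/d$, for the profile estimator only. To our knowledge, the sharp conditions in this model have remained unknown.

We show that they are governed by three constants $D_*\le D\le D^\dagger$, where $D$ is the smallest Chernoff--Hellinger divergence between two communities.
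\begin{itemize}
\item For every $d\to\infty$, and with two moments only, the three likelihood estimators misclassify a fraction at most $e^{-(D_*-o(1))d}$ of the nodes. The condition $d/\log n\to\infty$ can be replaced by $\liminf D_*d/\log n>1$. For sub-exponential covariates, half of this degree suffices for efficient estimation of $\bb$ (Theorem~\ref{thm:upper} and Corollary~\ref{cor}).
\item Sub-exponential covariates can make $D_*$ strictly smaller than $D$. The exponent $D_*$ and both thresholds are then sharp for these estimators (Theorem~\ref{thm:sharp}).
\item An oracle efficient estimator of $\bb$ exists if and only if $Dd-\frac12\log n+\frac12\log\log n\to\infty$. For bounded covariates the likelihood estimators attain this limit (Theorem~\ref{thm:eff}).
\item For bounded covariates of dimension at least two, and under an identification condition, the local minimax rate for $\bb$ is $n^{-1/2}+d^{-1/2}e^{-D^\dagger d}$ (Theorem~\ref{thm:rate}).
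\end{itemize}

Several ingredients are borrowed. Our first localization step follows \citet{BC09} and \citet{ZLZ12}. The factor $d^{-1/2}$ in the testing error appears in \citet{MNS16} and \citet{ZL20}. Our label refinement is a variant of those in \citet{GMZZ17} and \citet{ZL20}, and the existence half of Theorem~\ref{thm:eff} follows easily from any rate-optimal refinement. Exchanging the labels of ambiguous nodes is the usual route to converses for exact recovery, and \citet{AS15} determined which groups of communities can be separated exactly. That uncontrolled data errors leave parameters only partly identified is a theme of \citet{HM95}. What is new here is the exponent $D_*$, the treatment of all three estimators at the sharp rate, the role of $D^\dagger$ in estimating $\bb$, and the lower bounds for $\bb$. The last rest on a relabeling that alters the regression of labels on covariates while leaving the law of edges and labels exactly unchanged.

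Section~2 recalls the model and its estimators. Section~3 states the results, and Section~4 constructs estimators that attain the limits. Section~5 lists open problems. The proofs are in the Appendix.

\section{Network Modeling with Nodal Information.}

We observe the adjacency matrix $A$ of an undirected graph on $n$ nodes without loops, and covariates $X=(\bx_1,\dots,\bx_n)^T\in\mathbb R^{n\times p}$. The labels $\bc\in[K]^n$, where $[K]=\{1,\dots,K\}$, are hidden. Both $K\ge2$ and $p$ are fixed.

\subsection{Node-coupled Stochastic Block Model.}

For $\bb=(\bb_1,\dots,\bb_K)$ with $\bb_K=\bm0$, regarded as a vector in $\mathbb R^{(K-1)p}$, put
\[
p_k(\bx;\bb)=\frac{\exp(\bb_k^T\bx)}{\sum_l\exp(\bb_l^T\bx)},\qquad \bp=(p_1,\dots,p_K),\qquad p_S=\sum_{k\in S}p_k .
\]
Fix a covariate law $F$ and a symmetric matrix $\bar B$, and let $B^0=\rho_n\bar B$. We write $\cP_n(\bb)$ for the set of all laws of $(A,X,\bc)$ such that
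\begin{itemize}
\item[(a)] given $\bc$, the variables $A_{ij}$, $i<j$, are independent Bernoulli$(B^0_{c_ic_j})$;
\item[(b)] the pairs $(c_i,\bx_i)$ are independent copies of $(c,\bx)$, where $\bx\sim F$ and $P(c=k\mid\bx)=p_k(\bx;\bb)$.
\end{itemize}
This is the NSBM. Exactly one member of $\cP_n(\bb)$ has $A$ independent of $X$ given $\bc$.

\subsection{Likelihood Methods under Working Independence.}

For $\bt=(\bb,B)$ and $\be\in[K]^n$, define
\[
\ell(\be;B)=\sum_{i<j}\big\{A_{ij}\log B_{e_ie_j}+(1-A_{ij})\log(1-B_{e_ie_j})\big\},\qquad
\Lambda(\be;\bt)=\ell(\be;B)+\sum_i\log p_{e_i}(\bx_i;\bb).
\]
For a distribution $Q$ on $[K]^n$ with entropy $H(Q)$, let
\[
J(\bt,Q)=\E_Q\Lambda(\be;\bt)+H(Q).
\]
Each estimator of \citet{WF16} is a maximizer $(\hat\bt,\hat Q)$ of $J$. The \emph{maximum likelihood} estimator allows every $Q$, and so maximizes $\sum_{\be}e^{\Lambda(\be;\bt)}$. The \emph{variational} estimator allows product distributions, and the \emph{profile likelihood} estimator allows point masses. In each case $\hat\bc=\argmax_{\be}\Lambda(\be;\hat\bt)$. For the profile estimator Weng and Feng use the Poisson form $\ell=\sum_{i<j}(A_{ij}\log B_{e_ie_j}-B_{e_ie_j})$. Our proofs cover both forms.

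\section{Statistical Inference under NSBM.}

Throughout, $\rho_n\to0$ and $d=n\rho_n\to\infty$. The true coefficient is $\bb_0$, and $\pi_k=\E p_k(\bx;\bb_0)$. Estimators are understood up to a permutation $\sigma$ of the labels, and
\[
\Err(\be)=\min_\sigma\frac1n\sum_i\one\{\sigma(e_i)\ne c_i\}.
\]
The first two conditions are assumed in all results.

\begin{condition}\label{c1}
The entries of $\bar B$ are positive and its columns are distinct.
\end{condition}

\begin{condition}\label{c2}
$\E\|\bx\|^2<\infty$ and $\E\bx\bx^T$ is positive definite.
\end{condition}

These are the first two conditions of \citet{WF16}, who use positivity in the proof of their Lemma~1. Their third condition is the following. We need it only in Theorem~\ref{thm:sharp}.

\begin{condition}\label{c3}
$\E e^{\kappa\|\bx\|}<\infty$ for some $\kappa>0$.
\end{condition}

Let $\bor$ be the multi-logistic maximum likelihood estimator computed from the true labels, and let $I(\bb_0)$ be the Fisher information of that regression. The two conclusions of Weng and Feng's theorem are
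\begin{align}
&P(\Err(\hat\bc)=0)\to1,\label{exact}\\
&\sqrt n(\hat\bb-\bb_0)\Rightarrow N(\bm0,I^{-1}(\bb_0)).\label{normal}
\end{align}

For $a\ne b$ and $s\in[0,1]$ set
\[
\psi_{ab}(s)=\sum_k\pi_k\big\{(1-s)\bar B_{ak}+s\bar B_{bk}-\bar B_{ak}^{1-s}\bar B_{bk}^{s}\big\},\qquad D_{ab}=\max_s\psi_{ab}(s).
\]
The function $\psi_{ab}$ is strictly concave and vanishes at $0$ and $1$. Its maximum $D_{ab}=D_{ba}$ is the Chernoff--Hellinger divergence. The chance that a covariate points strongly to a wrong label is measured by
\begin{equation}\label{gamma}
\gamma_{ab}=\liminf_{t\to\infty}\;-\frac1t\log P\big(c=a,\ (\bb_{0b}-\bb_{0a})^T\bx>t\big).
\end{equation}
Since $\E[e^{(\bb_{0b}-\bb_{0a})^T\bx}\one\{c=a\}]=\pi_b$, we have $1\le\gamma_{ab}\le\infty$ for every $F$. Define
\begin{gather*}
D_*=\min_{a\ne b}\max_{0\le s\le1}\frac{\psi_{ab}(s)}{1+s/\gamma_{ab}},\qquad
D=\min_{a\ne b}D_{ab},\qquad
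D^\dagger=\max_{\emptyset\ne S\subsetneq[K]}\ \min_{a\in S,\,b\notin S}D_{ab},\\
\epsilon_n=d^{-1/2}e^{-Dd},\qquad \epsilon_n^\dagger=d^{-1/2}e^{-D^\dagger d}.
\end{gather*}
Then $D/2<D_*\le D\le D^\dagger$. Sub-Gaussian covariates have $D_*=D$, and $D=D^\dagger$ when $K=2$.

\subsection{Consistency of the Three Likelihood Methods.}

One assertion about the maximum likelihood estimator uses a further condition.

\begin{condition}\label{c4}
No permutation $\sigma$ other than the identity satisfies both $\bb_{0\sigma(a)}=\bb_{0a}$ and $\bar B_{\sigma(a)\sigma(b)}=\bar B_{ab}$ for all $a,b$.
\end{condition}

This holds whenever $\bb_{01},\dots,\bb_{0K}$ are distinct. It is not listed by \citet{WF16}. We impose it because, at a symmetric parameter, the marginal likelihood adds up several complete-data likelihoods whose peaks lie within sampling error of one another. See \citet{BKM20} on such symmetries.

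\begin{theorem}\label{thm:upper}
Let $P_n\in\cP_n(\bb_0)$ be arbitrary, and let $(\hat\bb,\hat\bc)$ come from any of the three methods. Let $r_n=e^{-D'd}$ for a fixed $D'\in(0,D_*)$. If $\bx$ is bounded, $r_n=\epsilon_n$ is also allowed.
\begin{itemize}
\item[(i)] $\Err(\hat\bc)=O_p(r_n)$.
\item[(ii)] Suppose $\E\|\bx\|^\alpha<\infty$ with $2\le\alpha\le\infty$, where $\alpha=\infty$ means that $\bx$ is bounded. Then
\[
\|\hat\bb-\bb_0\|=O_p\big(n^{-1/2}+r_n^{1-1/\alpha}\big),\qquad
\|\hat\bb-\bor\|=O_p\big(n^{-1}+r_n^{1-1/\alpha}\big).
\]
For the maximum likelihood estimator, the second bound is asserted under Condition~\ref{c4}.
\end{itemize}
\end{theorem}

The corresponding rates of \citet{WF16}, for the profile estimator, are $d^{-1/2}$ and $d^{-(1-1/\alpha)/2}$. Since $n\Err(\hat\bc)$ is an integer and $\bor$ satisfies \eqref{normal}, we obtain the following.

\begin{corollary}\label{cor}
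For each of the three methods, with Condition~\ref{c4} added for \eqref{normal} in the case of maximum likelihood:
\begin{itemize}
\item[(a)] If $\liminf D_*d/\log n>1$, then \eqref{exact} and \eqref{normal} hold. In particular, $Dd\ge2\log n$ suffices for every covariate law satisfying Condition~\ref{c2}.
\item[(b)] If all moments of $\bx$ are finite and $\liminf D_*d/\log n>1/2$, then \eqref{normal} holds.
\item[(c)] If $\bx$ is bounded, then $n\epsilon_n\to0$ implies \eqref{exact}, and $\sqrt n\,\epsilon_n\to0$ implies \eqref{normal}.
\end{itemize}
\end{corollary}

In the Gaussian simulation design of \citet{WF16}, $D_*=D=0.2$. Thus for any $\delta>0$, Wald inference on $\bb$ is valid once $d\ge(2.5+\delta)\log n$, and all labels are recovered once $d\ge(5+\delta)\log n$.

\subsection{Sharpness of the Exponent.}

When $D_*=D$, Corollary~\ref{cor}(a) reaches the exact recovery threshold of \citet{AS15}. Conditionally independent covariates with a fixed, finitely supported law do not lower that threshold \citep{ADJP26}. When $D_*<D$, the loss is real.

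\begin{theorem}\label{thm:sharp}
Assume Condition~\ref{c3} and $D_*<D$. Suppose that the lower limit in \eqref{gamma} is a limit for some pair attaining $D_*$. Then there are $P_n\in\cP_n(\bb_0)$ under which, for each of the three methods and every $D'>D_*$:
\begin{itemize}
\item[(i)] if $\limsup D_*d/\log n<1$, then $P_n(\Err(\hat\bc)\ge e^{-D'd})\to1$, so \eqref{exact} fails;
\item[(ii)] if $\limsup D_*d/\log n<1/2$, then $P_n(\|\hat\bb-\bb_0\|\ge e^{-D'd})\to1$, so $\sqrt n\|\hat\bb-\bb_0\|\to\infty$ in probability.
\end{itemize}
\end{theorem}

For example, take $K=2$, $p=1$ and $\bb_{01}=1$, and let $\bx$ have density $\frac\mu2e^{-\mu|x|}$. Then $\gamma_{12}=\gamma_{21}=1+\mu$ and the theorem applies. If $d/\log n$ converges to a point of $(1/D,1/D_*)$, the network alone permits exact recovery, yet all three methods fail. The laws $P_n$ give the most misleading covariates to the nodes whose edges are least informative.

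\subsection{Limits for Arbitrary Estimators.}\label{sec:limits}

In this subsection and in Section~\ref{sec:alg} we assume $d\le(\log n)^2$, since Corollary~\ref{cor}(a) covers larger degrees. We also assume that $\bb_{01},\dots,\bb_{0K}$ are distinct, and we identify an estimate with its relabeling nearest to $\bb_0$.

Call an estimator $\hat\bb(A,X)$ \emph{oracle efficient} if $\sqrt n(\hat\bb-\bb_n)\Rightarrow N(\bm0,I^{-1}(\bb_0))$ for every sequence $\bb_n=\bb_0+\bm h/\sqrt n$ and all $P_n\in\cP_n(\bb_n)$. This is \eqref{normal} with the usual local uniformity that rules out superefficiency. The lower bounds below hold even if $\bar B$, $\rho_n$ and $F$ are known.

\begin{theorem}\label{thm:eff}
Suppose $\bx$ is not almost surely constant. An oracle efficient estimator exists if and only if $\sqrt n\,\epsilon_n\to0$, that is,
\begin{equation}\label{effthr}
Dd-\tfrac12\log n+\tfrac12\log\log n\to\infty .
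\end{equation}
Under \eqref{effthr}, the estimator $\bar\bb$ of Section~\ref{sec:alg} is oracle efficient. If $\bx$ is bounded, so are the three likelihood estimators.
\end{theorem}

Below this threshold the root-$n$ rate may survive. One can merge the communities into two well separated groups and regress only the group indicator. This requires the indicator to identify $\bb$ locally.

\begin{condition}\label{c5}
For every $S$ attaining $D^\dagger$, the matrix $\E[\nabla_{\bb}p_S(\bx;\bb_0)\nabla_{\bb}p_S(\bx;\bb_0)^T]$ is positive definite.
\end{condition}

For $K=2$ this follows from Condition~\ref{c2}. In general, $\bm h^T\nabla p_S=\sum_{a\in S,b\notin S}p_ap_b(\bm h_a-\bm h_b)^T\bx$, and exponentials with distinct exponents are linearly independent over the polynomials. Hence Condition~\ref{c5} holds if the support of $F$ has an interior point and, for each such $S$, the vectors $\bb_{0a}+\bb_{0b}$, $a\in S$, $b\notin S$, are distinct.

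\begin{theorem}\label{thm:rate}
Let $r_n^\dagger=n^{-1/2}+\epsilon_n^\dagger$, and consider sequences $P_n\in\cP_n(\bb_n)$ with $\|\bb_n-\bb_0\|\le r_n^\dagger$.
\begin{itemize}
\item[(i)] Let $p\ge2$ and let $\bx$ be bounded. There is $\kappa>0$ such that every estimator satisfies $\liminf P_n(\|\hat\bb-\bb_n\|\ge\kappa r_n^\dagger)\ge1/3$ along some such sequence.
\item[(ii)] Under Condition~\ref{c5}, the estimator $\bb^\dagger$ of Section~\ref{sec:alg} satisfies $\|\bb^\dagger-\bb_n\|=O_p(r_n^\dagger)$ along every such sequence.
\end{itemize}
\end{theorem}

When both parts apply, root-$n$ estimation is possible if and only if $D^\dagger d-\frac12\log n+\frac12\log\log n$ is bounded below. If $D^\dagger>D$, there is thus a range of degrees in which the parametric rate is attainable and oracle efficiency is not. If $D^\dagger=D$, Theorem~\ref{thm:upper} shows that the likelihood estimators attain the rate in (i).

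\section{Practical Algorithms.}\label{sec:alg}

The estimators $\bar\bb$ and $\bb^\dagger$ first label the nodes from the edges alone, which avoids the loss in Theorem~\ref{thm:sharp}. They then fit a regression in which each label has limited influence.

\subsection{Estimating the Labels.}

Take any preliminary method that uses only the graph and has error $o_p(1/d)$. By Theorem~\ref{thm:upper}, the profile estimator with all covariates replaced by $1$ qualifies. A polynomial-time choice is the algorithm of \citet{LWY26}. Given a lower bound on the community proportions, its expected error is exponentially small in $d$ under Condition~\ref{c1} (their Theorem~3.5).

Split the nodes into two fixed halves $V_1$ and $V_2$.
\begin{itemize}
\item[(a)] Run the preliminary method on the subgraph induced by $V_2$. Call the labels $e_j$, $j\in V_2$, and let $\tilde B$ be the matrix of edge densities between the resulting classes.
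\item[(b)] For $i\in V_1$, set $e_i=\argmax_k\sum_{j\in V_2}(A_{ij}\log\tilde B_{ke_j}-\tilde B_{ke_j})$.
\item[(c)] For $i\in V_1$, set $\bar c_i=\argmax_k\sum_{j\ne i}(A_{ij}\log\tilde B_{ke_j}-\tilde B_{ke_j})$.
\item[(d)] Repeat with the halves exchanged. Match the label names of the two runs by maximizing the agreement of their vectors $\be$.
\end{itemize}

\subsection{Estimating the Coefficients.}

Under \eqref{effthr}, choose $\tau_n\to\infty$ with $\tau_n\sqrt n\,\epsilon_n\to0$. If $\liminf Dd/\log n>1/2$, then $\tau_n=\log n$ will do. The estimator $\bar\bb$ is the multi-logistic fit of $\bar c_i$ on $\bx_i$ over the nodes with $\|\bx_i\|\le\tau_n$.

For $\bb^\dagger$, let $\tilde\bb$ be the same fit over all nodes, and let $\bar d$ be the average degree. Let $\hat S$ attain the maximum defining $D^\dagger$ when $\bar B$ and $\pi$ are replaced by $\tilde B$ and the class frequencies of $\bar\bc$. Set
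\[
\bb^\dagger=\argmin_{\|\bb-\tilde\bb\|\le1/\bar d}\ \frac1n\sum_i\frac{\big(\one\{\bar c_i\in\hat S\}-p_{\hat S}(\bx_i;\bb)\big)^2}{1+\|\bx_i\|^2}.
\]
The proof of Theorem~\ref{thm:rate} shows that this problem is strongly convex with probability tending to one.

\section{Discussion.}

Under the NSBM, exact recovery, efficient inference and root-$n$ estimation have separate thresholds. The working likelihood is optimal for efficient inference when the covariates are bounded, and can be strictly suboptimal when they have exponential tails. Some questions remain.
\begin{itemize}
\item[1.] Our lower bounds use dependence between $A$ and $X$ given $\bc$, and say nothing about the conditionally independent submodel. It would be useful to know how the thresholds move under restricted forms of dependence.
\item[2.] We have not determined the minimax rate for $p=1$, for unbounded covariates, or when Condition~\ref{c5} fails. Some restriction on $p$ is natural, because for $p=1$ the community proportions alone may determine $\bb$.
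\item[3.] Theorems~\ref{thm:upper} and~\ref{thm:sharp} concern global maximizers with $K$ and $p$ fixed. Local algorithms for $J$, growing dimensions and degree correction are not treated.
\end{itemize}

\appendix
\section{Appendix}

\noindent\textbf{\emph{Notations and Preliminaries.}} We write whp for ``with probability tending to one''. The positive constants $C$ and $\kappa$ do not depend on $n$ and may change from line to line. A permutation acts on $\bb$ by permuting its blocks and subtracting the new last block. Let $\bu_k$ be the $k$th unit vector of $\mathbb R^K$. In Kronecker products with $\bx$ the $K$th block is dropped. Put $m(\be)=\#\{i:e_i\ne c_i\}$ and $\omega(B)=\max_{ab}|B_{ab}/B^0_{ab}-1|$. For a distribution $Q$ with marginals $q_{ik}=Q(e_i=k)$, put
\[
m_Q=\E_Qm(\be),\qquad Y_Q=\sum_i(1-q_{ic_i})\|\bx_i\|,\qquad G_Q=\sum_i(\bm q_i-\bu_{c_i})\otimes\bx_i ,
\]
so that $\|G_Q\|\le2Y_Q$.

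Let $n_k$ be the size of community $k$, let $\deg_i$ be the degree of $i$, and let $N_i\in\mathbb Z^K$ count the neighbors of $i$ in each community. Define $\lambda_a=(\pi_k\bar B_{ak})_k$, $\lambda^s_{ab}=(\pi_k\bar B_{ak}^{1-s}\bar B_{bk}^s)_k$, and
\begin{gather*}
\mathcal L_{ab}(v)=\sum_k\Big\{v_k\log\frac{\bar B_{bk}}{\bar B_{ak}}-d(\lambda_{bk}-\lambda_{ak})\Big\},\\
L_i(b)=\mathcal L_{c_ib}(N_i),\qquad M_i(b)=(\bb_{0b}-\bb_{0c_i})^T\bx_i,\qquad W_i(b)=L_i(b)+M_i(b).
\end{gather*}
The last three vanish at $b=c_i$. Direct calculation gives $\mathcal L_{ab}(d\lambda_{ab}^s)=-d\psi_{ab}'(s)$.

Since $\E e^{\deg_i}\le e^{Cd}$, we can fix $C_0$ so that $\Xi=\sum_i(\deg_i-C_0d)_+$ satisfies
\begin{equation}\label{xi}
\E\Xi\le ne^{-2Dd},\qquad \sum_iy_i\deg_i\le C_0d\sum_iy_i+\Xi\quad\text{for all }y\in[0,1]^n.
\end{equation}
Whp $\max_k|n_k/n-\pi_k|\le n^{-1/3}$. By Condition~\ref{c2}, $\max_i\|\bx_i\|=o_p(\sqrt n)$ and whp $\sum_i\|\bx_i\|^2\le Cn$, so that $Y_Q\le C\sqrt{nm_Q}$ for all $Q$. Let $f_0(\bb)=\sum_i\log p_{c_i}(\bx_i;\bb)$. Whp the eigenvalues of $-\nabla^2f_0$ are at most $Cn$ everywhere, and at least $\kappa n$ on $\{\|\bb-\bb_0\|\le2\}$; for the lower bound, keep only the $\bx_i$ in a large fixed ball. Each of these facts concerns $(A,\bc)$ alone or $(X,\bc)$ alone, so it holds under every law in $\cP_n(\bb_0)$.

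\begin{lemma}\label{lem:global}
Let $\ell^*(\be)=\sup_B\ell(\be;B)$. Then $\max_{\be}\ell^*(\be)\le\ell^*(\bc)+o_p(nd)$. For each $\eta>0$ there is $\kappa>0$ such that whp $\ell^*(\be)\le\ell^*(\bc)-\kappa nd$ whenever $\Err(\be)\ge\eta$.
\end{lemma}

\begin{proof}
Let $n_{kl}(\be)$ count the ordered pairs $i\ne j$ with $(e_i,e_j)=(k,l)$, and let $O_{kl}(\be)$ count those that are edges. Then
\[
2\ell^*(\be)-\sum_{ij}A_{ij}\log\rho_n=\sum_{kl}\Big\{O_{kl}\log\frac{O_{kl}}{\rho_nn_{kl}}-O_{kl}+\zeta_{kl}\Big\},\qquad 0\le\zeta_{kl}\le\frac{O_{kl}^2}{n_{kl}}\le O_{kl}.
\]
Let $R_{ka}=n^{-1}\#\{i:e_i=k,c_i=a\}$, $f_k=\sum_aR_{ka}$ and $T=R\bar BR^T$. Bernstein's inequality and a union bound over the $K^n$ assignments give $O_{kl}/(nd)=T_{kl}+o_p(1)$ uniformly in $\be$. With $f=\min(f_k,f_l)$ we also have $O_{kl}\le(nf\sum_i\deg_i^2)^{1/2}=\sqrt f\,O_p(nd)$. Hence the terms with $f$ below a small $\delta$ contribute at most $\sqrt\delta\log(1/\delta)\,O_p(nd)$ in absolute value. Letting $\delta\to0$, the display equals $nd\{\Phi(R)+o_p(1)\}$ uniformly in $\be$, where
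\[
\Phi(R)=\sum_{kl}\Big\{T_{kl}\log\frac{T_{kl}}{f_kf_l}-T_{kl}\Big\}
\]
is continuous.

Fix the column sums of $R$ at $\pi$. Then $\sum_{kl}T_{kl}$ is constant. Jensen's inequality bounds the rest of $\Phi$ by $\sum_{ab}\pi_a\pi_b\bar B_{ab}\log\bar B_{ab}$, with equality if and only if $\bar B_{ab}$ is constant on $\{(a,b):R_{ka}R_{lb}>0\}$ for all $k,l$. Two positive entries in a row of $R$ would then force two equal columns of $\bar B$. So the maximizers are exactly the row permutations of $\operatorname{diag}(\pi)$. Compactness and $n_k/n\to\pi_k$ finish the proof.
\end{proof}

\begin{lemma}\label{lem:param}
Let $(\bt,Q)$ be random, with $m_Q=o_p(n)$ and $\Delta=\sup_{\bt'}J(\bt',Q)-J(\bt,Q)=o_p(n)$. Then whp
\begin{gather*}
\|\bb-\bor\|\le C\big(Y_Q/n+\sqrt{\Delta/n}\big),\qquad
\|G_Q\|\le C\big(n\|\bb-\bor\|+\sqrt{n\Delta}\big),\\
\omega(B)\le C\big\{(m_Q+\Xi)/n+\sqrt{\Delta/(nd)}\big\}+O_p((nd)^{-1/2}).
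\end{gather*}
In particular, $\bb\to\bb_0$ and $\omega(B)\to0$ in probability.
\end{lemma}

\begin{proof}
The function $J(\cdot,Q)$ is the sum of a function of $B$ and of $f(\bb)=f_0(\bb)+G_Q^T\bb$. With $z=\|\bb-\bor\|$, concavity and the Hessian bound give
\[
-\Delta\le f(\bb)-f(\bor)\le2Y_Qz-\kappa n\min(z,z^2).
\]
Since $Y_Q$ and $\Delta$ are $o_p(n)$, whp $z\le1$, and the first bound follows. The upper Hessian bound gives $\|\nabla f(\bb)\|^2\le Cn\Delta$ and $\|\nabla f_0(\bb)\|\le Cnz$. This proves the second.

The function of $B$ is maximized at $B^Q_{kl}=\E_QO_{kl}/\E_Qn_{kl}$. By \eqref{xi}, $|\E_QO_{kl}-O_{kl}(\bc)|\le2(C_0dm_Q+\Xi)$. Also $|\E_Qn_{kl}-n_{kl}(\bc)|\le2nm_Q$ and $O_{kl}(\bc)/n_{kl}(\bc)=B^0_{kl}\{1+O_p((nd)^{-1/2})\}$. This bounds $\omega(B^Q)$. Finally, the Kullback--Leibler divergence dominates the squared Hellinger distance, so $2\Delta\ge(\E_Qn_{kl})\{(B^Q_{kl})^{1/2}-B_{kl}^{1/2}\}^2$. The third bound follows.
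\end{proof}

\begin{lemma}\label{lem:expand}
Whp, for all $\be$ and all $\bt$ with $\omega(B)\le1/2$,
\[
\Big|\Lambda(\be;\bt)-\Lambda(\bc;\bt)-\sum_iW_i(e_i)\Big|
\le C\Big\{m\big(1+d\sqrt{m/n}+d\nu\big)+\Xi+\|\bb-\bb_0\|\sum_{i:e_i\ne c_i}\|\bx_i\|\Big\},
\]
where $m=m(\be)$ and $\nu=\nu(B)=\omega(B)+\rho_n+n^{-1/3}$.
\end{lemma}

\begin{proof}
The logistic part gives $\sum_iM_i(e_i)$ and the last error term. Let $\mathcal S=\{i:e_i\ne c_i\}$, and let $E(\mathcal S)$ be the number of edges inside $\mathcal S$. Relabeling the ends of a pair $\{i,j\}$ changes its term in $\ell$ by at most $C(A_{ij}+\rho_n)$. Hence $\ell(\be;B)-\ell(\bc;B)$ differs from the sum of the $m$ single-node changes by at most $C\{E(\mathcal S)+\rho_nm^2\}$, and $\rho_nm^2\le md\sqrt{m/n}$. The change at node $i$ alone is $L_i(e_i)+O(\nu(\deg_i+d))$, and \eqref{xi} bounds the sum of these errors.

It remains to bound $E(\mathcal S)$. Put $y=m/n$ and $k=C(1+d\sqrt y)$ with $C\ge4$ large. By the Chernoff bound, the probability that some set of size $m$ contains at least $km$ edges is at most
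\[
\Big\{\frac ey\Big(\frac{e\,yd\max_{ab}\bar B_{ab}}{2k}\Big)^k\Big\}^m\le\Big\{\frac ey\Big(\frac{\sqrt y}{e}\Big)^4\Big\}^m\le\frac mn\,e^{-3m}.
\]
The sum over $m\ge1$ is $O(1/n)$.
\end{proof}

\begin{lemma}\label{lem:gibbs}
Let $\Psi=\sum_i\sum_{b\ne c_i}\log(1+e^{W_i(b)})$, and define $\Psi_0$ likewise with $L_i$ in place of $W_i$. For all $Q$ and $t\ge0$,
\begin{equation}\label{gibbs}
\sum_{i,k}q_{ik}W_i(k)+H(Q)+t\,m_Q\le e^t\Psi,
\end{equation}
and the same holds with $(L_i,\Psi_0)$. Moreover $\E\Psi_0=O(n\epsilon_n)$, and $\E\Psi=O(nr_n)$ for each $r_n$ allowed in Theorem~\ref{thm:upper}.
\end{lemma}

\begin{proof}
We have $H(Q)\le\sum_iH(\bm q_i)$ and $\sum_kq_kw_k+H(\bm q)\le\log\sum_ke^{w_k}$. So the left side of \eqref{gibbs} is at most $\sum_i\log(1+e^t\sum_{b\ne c_i}e^{W_i(b)})\le e^t\Psi$.

Next let $Z$ be a constant plus a sum of independent, uniformly bounded variables with total variance at least $\kappa d$. For fixed $s\in(0,1)$,
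\begin{equation}\label{tilt}
\E\log(1+e^Z)\le Cd^{-1/2}\,\E e^{sZ}.
\end{equation}
Indeed, under the law with density proportional to $e^{sZ}$, the summands stay independent and their variances change by bounded factors. By the Berry--Esseen theorem, $Z$ then lies in any given unit interval with probability at most $Cd^{-1/2}$. Since $e^{-sz}\log(1+e^z)$ decays exponentially in $|z|$, \eqref{tilt} follows.

Given $c_i=a$, the variable $L_i(b)$ has this form, with summands $A_{ij}\log(\bar B_{bc_j}/\bar B_{ac_j})$. The inequality $1+y\le e^y$ gives $\E[e^{sL_i(b)}\mid c_i=a]\le Ce^{-d\psi_{ab}(s)}$. This bounds $\E\Psi_0$. For bounded $\bx$ we have $\Psi\le C\Psi_0$.

For general $\bx$, take $0<\gamma<\gamma_{ab}$, so that $\E[e^{\gamma M_i(b)}\mid c_i=a]<\infty$. Define $w\in(0,1)$ by $1/w=1/s+1/\gamma$. From $\log(1+y)\le y^w/w$ and H\"older's inequality,
\[
\E[\log(1+e^{W_i(b)})\mid c_i=a]\le C\big(\E[e^{sL_i(b)}\mid c_i=a]\big)^{w/s}\le C\exp\Big\{-\frac{d\,\psi_{ab}(s)}{1+s/\gamma}\Big\}.
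\]
Choose $s$ and $\gamma$ so that the last fraction is at least $D'd$.
\end{proof}

\noindent\textbf{\emph{Proof of Theorem~\ref{thm:upper}.}} \emph{Step 1: localization.} Let $\hat J=J(\hat\bt,\hat Q)$. All three methods allow point masses, so taking $\bb=\bm0$ gives $\hat J\ge\ell^*(\bc)-n\log K$. Also $\Lambda(\be;\bt)\le\ell^*(\be)$ and $H(Q)\le n\log K$. We claim that, after relabeling, there are a distribution $Q^\circ$ allowed by the method and a deterministic $\eta_n\to0$, $\eta_n\ge1/d$, such that whp
\begin{itemize}
\item[(A)] $Q^\circ(m>\eta_nn)\le n^{-5}$;
\item[(B)] $J(\hat\bt,Q^\circ)\ge\Lambda(\be;\hat\bt)$ whenever $m(\be)\le\eta_nn$;
\item[(C)] $\Delta^\circ:=\hat J-J(\hat\bt,Q^\circ)\le\log(2K!)$.
\end{itemize}

For the variational and profile methods take $Q^\circ=\hat Q$. Then (B) holds and $\Delta^\circ=0$. Since $\E_{\hat Q}\ell^*(\be)\ge\ell^*(\bc)-2n\log K$, Lemma~\ref{lem:global} gives $\E_{\hat Q}\Err(\be)=o_p(1)$. Under a product distribution, Hoeffding's inequality places each $m(\sigma\be)$ within $n^{2/3}$ of its mean, except on a set of mass $2e^{-2n^{1/3}}$. So one of these means is $o_p(n)$, and (A) holds after relabeling.

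For maximum likelihood, $\hat Q(\be)=e^{\Lambda(\be;\hat\bt)-\hat J}$, and for every set $\mathcal A$ of positive mass,
\begin{equation}\label{cond}
J(\hat\bt,\hat Q(\cdot\mid\mathcal A))=\hat J+\log\hat Q(\mathcal A)=\log\sum_{\be\in\mathcal A}e^{\Lambda(\be;\hat\bt)}.
\end{equation}
By Lemma~\ref{lem:global}, for fixed $\eta$, whp $\hat Q(\Err\ge\eta)\le K^{2n}e^{-\kappa nd}\le e^{-n}$. The bound $e^{-n}$ therefore also holds for some $\eta_n\to0$ slowly. Relabel so that the identity gives the heaviest of the $K!$ balls $\{m(\sigma\be)\le\eta_nn\}$, and let $Q^\circ$ be $\hat Q$ conditioned on that ball. Then \eqref{cond} gives (B) and (C).

In all cases Lemma~\ref{lem:param} applies to $(\hat\bt,Q^\circ)$ with $\Delta\le\Delta^\circ$, so $\hat\bb\to\bb_0$ and $\omega(\hat B)\to0$. The same argument confines all pairs within $1$ of the supremum of $J$ to a compact set, so the maximizers exist whp.

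For maximum likelihood, suppose that a second ball has mass at least $n^{-5}$ with probability not tending to zero. On that event, \eqref{cond} and Lemma~\ref{lem:param} show that a nontrivial relabeling of $(\hat\bb,\hat B/\rho_n)$ also converges to $(\bb_0,\bar B)$. Condition~\ref{c4} excludes this. Under that condition, therefore, $\Delta^\circ\le Cn^{-5}$ whp.

\emph{Step 2: the basic inequality.} Write $\bar m=m_{Q^\circ}$. Lemma~\ref{lem:param} gives $\|\hat\bb-\bb_0\|\le C\sqrt{\bar m/n}+O_p(n^{-1/2})$. For every $Q$, both $C\sqrt{nm_Q}$ and $m_Q\max_i\|\bx_i\|$ bound $Y_Q$. Hence whp $\|\hat\bb-\bb_0\|Y_Q\le C(\bar m+m_Q)$ for all $Q$. Average Lemma~\ref{lem:expand} over $Q$ and apply \eqref{gibbs}. This gives constants $C_1,C_2$ such that whp, for all $\eta$ and $Q$ with $Q(m>\eta n)\le n^{-5}$,
\begin{equation}\label{basic}
J(\hat\bt,Q)-\Lambda(\bc;\hat\bt)\le e^{t(\eta)}\Psi-(C_1+1)m_Q+C_1(\bar m+\Xi+n^{-3}),
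\end{equation}
where $t(\eta)=C_2\{1+d\sqrt\eta+d\nu(\hat B)\}$. For $Q=Q^\circ$ the left side is nonnegative by (B), so
\[
\bar m\le e^{t(\eta_n)}\Psi+C_1(\Xi+n^{-3}).
\]
Here $t(\eta_n)=o_p(d)$. Lemma~\ref{lem:gibbs}, used with an exponent between $D'$ and $D_*$, and \eqref{xi} yield
\begin{equation}\label{soft}
\bar m=O_p(nr_n+n^{-3})\qquad\text{for }r_n=e^{-D'd}.
\end{equation}

\emph{Step 3: the labels.} Since $\bar m=o_p(n)$, subadditivity of entropy gives $H(Q^\circ)=o_p(n)$. Thus $\Lambda(\hat\bc;\hat\bt)\ge\E_{Q^\circ}\Lambda(\be;\hat\bt)\ge\hat J-o_p(n)$. By Lemma~\ref{lem:global}, $m(\sigma\hat\bc)=o_p(n)$ for some random $\sigma$. Apply Lemma~\ref{lem:param} to $\sigma\hat\bt$ and the point mass at $\sigma\hat\bc$. It shows that $\sigma\hat\bt$ is also consistent, so whp $\sigma$ fixes $(\bb_0,\bar B)$. Hence $\sigma\hat\bt$ is as close to the truth as $\hat\bt$, up to a constant factor, and \eqref{basic} holds for it too. Take $Q$ to be the point mass at $\sigma\hat\bc$, which maximizes $\Lambda(\cdot\,;\sigma\hat\bt)$. We get $m(\sigma\hat\bc)=O_p(nr_n+n^{-3})$. The term $n^{-3}$ can be dropped because $m$ is an integer. This proves (i) for $r_n=e^{-D'd}$.

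\emph{Step 4: bounded covariates.} We prove \eqref{soft} and (i) for $r_n=\epsilon_n$, arguing along subsequences. If $d>(\log n)^2$, Steps 2 and 3 already give $\bar m=O_p(n^{-3})$ and $\Err(\hat\bc)=0$ whp. Otherwise \eqref{soft} and Lemma~\ref{lem:param} give $d\nu(\hat B)=o_p(1)$, so $t(d^{-2})\le C$ whp. It then suffices to repeat Steps 2 and 3 with $\eta=d^{-2}$.

This is allowed if whp $m(\sigma\hat\bc)\le n/d^2$ and $Q^\circ(m>n/d^2)\le n^{-5}$. The first follows from Step 3. For product distributions the second follows from \eqref{soft} and Hoeffding's inequality. For maximum likelihood, apply \eqref{basic} to $Q^\circ(\cdot\mid m>n/d^2)$ with $\eta=\eta_n$. By \eqref{cond} and (B), the left side is at least $\log Q^\circ(m>n/d^2)$. The right side is at most $-n/d^2$ whp, because its positive terms are $o_p(n/d^2)$.

\emph{Step 5: the coefficients.} H\"older's inequality gives $Y_{Q^\circ}/n=O_p((\bar m/n)^{1-1/\alpha})$. Part (ii) now follows from Lemma~\ref{lem:param}, \eqref{soft}, the bounds on $\Delta^\circ$ in Step 1, and $\bor-\bb_0=O_p(n^{-1/2})$. \hfill$\Box$

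\begin{remark}\label{rem:moving}
Suppose that the true coefficient is $\bb_n$, with $\|\bb_n-\bb_0\|=O(1/d)$. Replacing $\bb_0$ and $\pi$ by their values at $\bb_n$ changes each $d\psi_{ab}$ by $O(1)$. Lemmas~\ref{lem:global}--\ref{lem:expand} therefore hold along such sequences with the same proofs. So do Lemma~\ref{lem:gibbs} and Theorem~\ref{thm:upper} when $\bx$ is bounded.
\end{remark}

The lower bounds need the number of nodes with given neighbor counts. Let $\Poi_\mu$ be the mass function of independent Poisson variables with mean vector $\mu$.

\begin{lemma}\label{lem:count}
Let $d\le(\log n)^2$. Condition on labels with $\max_k|n_k/n-\pi_k|=o(1/d)$, and let $\mathcal I$ be a fixed subset of community $a$. Uniformly over $v\in\mathbb Z_+^K$ with $\|v\|\le Cd$, the count $Z_v=\#\{i\in\mathcal I:N_i=v\}$ satisfies
\[
\E Z_v=(1+o(1))|\mathcal I|\Poi_{d\lambda_a}(v),\qquad\Var Z_v\le\E Z_v+o((\E Z_v)^2).
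\]
If $s$ is fixed and $\|v-d\lambda_{ab}^s\|\le\sqrt d$, then
\begin{equation}\label{poi}
\Poi_{d\lambda_a}(v)=e^{-\mathcal L_{ab}(v)}\Poi_{d\lambda_b}(v)\asymp d^{-K/2}e^{-d\psi_{ab}(s)-s\mathcal L_{ab}(v)}.
\end{equation}
\end{lemma}

\begin{proof}
The coordinates of $N_i$ are independent binomials with $n\pi_k(1+o(1/d))$ trials and success probabilities $\rho_n\bar B_{ak}$. Since $d^2/n\to0$, their point probabilities up to $Cd$ are Poisson up to a factor $1+o(1)$. This remains true if one trial is removed. Given $A_{ij}$, the vectors $N_i$ and $N_j$ are independent. Also $P(A_{ij}=1)\to0$ and $\Poi_{d\lambda_a}(v-\bu_a)\le C\Poi_{d\lambda_a}(v)$. Hence $P(N_i=N_j=v)=(1+o(1))\Poi_{d\lambda_a}(v)^2$, which gives the variance bound. For \eqref{poi}, apply Stirling's formula in the identity $\Poi_{d\lambda_a}(v)=e^{-d\psi_{ab}(s)-s\mathcal L_{ab}(v)}\Poi_{d\lambda^s_{ab}}(v)$.
\end{proof}

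\noindent\textbf{\emph{Proof of Theorem~\ref{thm:sharp}.}} Let $(a,b)$ be the pair in the statement. Since $D_*<D$, the number $\gamma=\gamma_{ab}$ is finite. Let $s\in(0,1)$ maximize $\psi_{ab}(s)/(\gamma+s)$, and call the maximum $w$. Then $\psi'_{ab}(s)=w$ and $D_*=\gamma w=\psi_{ab}(s)-sw$.

To define $P_n$, generate $(A,\bc)$. For each community $k$, draw $n_k$ independent covariates from the law of $\bx$ given $c=k$, independently of $A$ given $\bc$. Outside community $a$, assign them to the nodes at random. In community $a$, rank the nodes by $L_i(b)$ and the covariates by $(\bb_{0b}-\bb_{0a})^T\bx$, breaking ties at random, and match equal ranks. Given $\bc$, the ranking of the nodes is uniform and independent of the covariate sample. Hence $P_n\in\cP_n(\bb_0)$.

Put $m_n=\lceil ne^{-(D_*+3\gamma\delta)d}\rceil$. Take $\delta>0$ so small that $D_*+3\gamma\delta<\min(D',D-\delta)$ and $m_n\to\infty$, and in case (ii) also $m_n/\sqrt n\to\infty$. For $v=\lfloor d\lambda^s_{ab}\rfloor$ we have $\mathcal L_{ab}(v)=-wd+O(1)$ and $\Poi_{d\lambda_a}(v)\asymp d^{-K/2}e^{-D_*d}$. By Lemma~\ref{lem:count}, whp at least $m_n$ nodes of community $a$ have $L_i(b)\ge-wd-C$. The number with $M_i(b)>(w+2\delta)d$ is binomial with mean $ne^{-(D_*+2\gamma\delta+o(1))d}$, so it too exceeds $m_n$ whp. The $m_n$ nodes of highest rank therefore have $W_i(b)\ge\delta d$. Let $\bc^*$ be $\bc$ with these nodes relabeled $b$.

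By Condition~\ref{c3}, for large $C_3$ the variable $\Xi'=\sum_i(\|\bx_i\|-C_3d)_+$ has mean at most $ne^{-2Dd}$. Thus $\Xi+\Xi'=o_p(m_n)$, and
\begin{equation}\label{ybound}
Y_Q\le C_3dm_Q+\Xi'.
\end{equation}
Since $\hat\bt$ is consistent, Lemma~\ref{lem:expand} and \eqref{ybound} give
\[
\Big|\E_Q\Lambda(\be;\hat\bt)-\Lambda(\bc;\hat\bt)-\sum_{i,k}q_{ik}W_i(k)\Big|\le o_p(d)\,m_Q+o_p(m_n)
\]
whenever $Q(m>\eta n)\le n^{-5}$ with $\eta=o_p(1)$. In particular, $\Lambda(\bc^*;\hat\bt)-\Lambda(\bc;\hat\bt)\ge\delta dm_n/2$ whp.

Now let $Q=Q^\circ$, or let $Q$ be the point mass at $\sigma\hat\bc$ and replace $\hat\bt$ by $\sigma\hat\bt$, as in Step 3 above. In both cases $J(\hat\bt,Q)\ge\Lambda(\bc^*;\hat\bt)$; for $Q^\circ$ this is (B). Note that $\sum_{i,k}q_{ik}M_i(k)=\bb_0^TG_Q$. By \eqref{gibbs} for $(L_i,\Psi_0)$ with $t=\delta d$, whp
\[
\delta dm_n/2\le\bb_0^TG_Q+e^{\delta d}\Psi_0+o_p(m_n)=\bb_0^TG_Q+o_p(m_n).
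\]
Hence $\|G_Q\|\ge\kappa dm_n$ whp. For the point mass, \eqref{ybound} gives $n\Err(\hat\bc)=m(\sigma\hat\bc)\ge\kappa m_n$, which proves (i). For $Q^\circ$, the second bound of Lemma~\ref{lem:param} gives $\kappa dm_n\le Cn\|\hat\bb-\bb_0\|+O_p(\sqrt n)$. Since $\hat\bb\to\bb_0$, no relabeling of $\hat\bb$ is closer to $\bb_0$ by more than a constant factor. This proves (ii). \hfill$\Box$

\medskip
From now on $d\le(\log n)^2$. The next lemma bounds each type of error made by the labels of Section~\ref{sec:alg}.

\begin{lemma}\label{lem:refine}
Let $\|\bb_n-\bb_0\|=O(1/d)$ and $P_n\in\cP_n(\bb_n)$. After relabeling, $\omega(\tilde B)=o_p(1/d)$, and for all $a\ne b$,
\[
\#\{i:c_i=a,\ \bar c_i=b\}=O_p(nd^{-1/2}e^{-D_{ab}d}).
\]
\end{lemma}

\begin{proof}
Align the labels of step (a) with $\bc$ on $V_2$. Lemma~\ref{lem:param}, applied to the subgraph, gives $\omega(\tilde B)=o_p(1/d)$. Let $\mathcal E$ be the event that $\omega(\tilde B)\le1/d$, that $\be$ has at most $n/d$ errors on $V_2$, and that the community proportions in each half are within $C/d$ of $\pi$. It holds whp. It is determined by $\bc$, the subgraph on $V_2$, and any randomness in the preliminary method; we condition on these throughout. On $\mathcal E$, for a node of community $a$, the score of $b$ minus that of $a$ in step (b) is a variable $Z$ with $\E e^{sZ}\le Ce^{-d\psi_{ab}(s)/2}$, by the calculation displayed below. Hence whp $\be$ has at most $n/d$ errors on $V_1$.

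For $i\in V_1$, let $\mathcal E_i$ be the event that $\mathcal E$ holds and $\be$ has at most $n/d$ errors on $V_1\setminus\{i\}$. Whp all the $\mathcal E_i$ hold. None of $\mathcal E_i$, $\tilde B$ and $(e_j)_{j\ne i}$ depends on the $i$th row of $A$. Condition also on all $A_{jl}$ with $j,l\ne i$, and let $c_i=a$. On $\mathcal E_i$, the score difference $Z$ in step (c) satisfies the hypotheses of \eqref{tilt}, and
\[
\log\E e^{sZ}\le\sum_{j\ne i}\Big[B^0_{ac_j}\big\{(\tilde B_{be_j}/\tilde B_{ae_j})^s-1\big\}-s(\tilde B_{be_j}-\tilde B_{ae_j})\Big]=-d\psi_{ab}(s)+O(1).
\]
So $P(Z\ge0)\le Cd^{-1/2}e^{-D_{ab}d}$ on $\mathcal E_i$. Sum over $i$ and use Markov's inequality. The second run is treated in the same way. Both vectors $\be$ have $o_p(n)$ errors, so step (d) matches the names correctly whp.
\end{proof}

We come to the main tool for the lower bounds. Let $\cT$ be a minimum spanning tree of the complete graph on $[K]$ with weights $D_{ab}$, and orient its edges arbitrarily. Its lightest edge has weight $D$. Each of its edges is a lightest edge across the cut obtained by removing it, and so has weight at most $D^\dagger$.

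\begin{lemma}\label{lem:swap}
Fix a nonempty $\cT_0\subset\cT$ and a ball $\Omega$ with $F(\Omega)>0$. There is $\kappa_0>0$ with the following property. Suppose that $\|\bb_n-\bb_0\|=o(1/d)$ and
\[
n^{-2/3}\le t_n\le\kappa_0\min_{ab\in\cT_0}d^{-1/2}e^{-D_{ab}d}.
\]
Let the functions $g_{ab}$, which may depend on $n$, satisfy $|g_{ab}|\le\one_\Omega$ and $\E g_{ab}(\bx)=0$. Under $P_n'$, let the pairs $(c_i',\bx_i)$ be independent, with $\bx_i\sim F$ and label probabilities
\[
\bp'(\bx)=\bp(\bx;\bb_n)-t_n\sum_{ab\in\cT_0}g_{ab}(\bx)(\bu_a-\bu_b).
\]
Given $(\bc',X)$, let $A$ follow the block model with labels $\bc'$ and matrix $B^0$. Then there are $P_n\in\cP_n(\bb_n)$ such that the total variation distance between the laws of $(A,X)$ under $P_n$ and $P_n'$ tends to zero.
\end{lemma}

\begin{proof}
We generate $(A,X,\bc')$ from $P_n'$ and then change some labels.

\emph{Step 1: marks.} Fix $\eta>0$, depending only on $\bb_0$ and $\Omega$, such that $p_k'\ge K\eta$ on $\Omega$ for all $k$ and large $n$. Given $\bx$, draw a mark $z$ as follows. For $ab\in\cT_0$, it equals $(ab,\pm)$ with probability $\eta\{\one_\Omega(\bx)\pm g_{ab}(\bx)\}$. For $k\in[K]$, it equals $k$ with probability $p_k'(\bx)-\eta\one_\Omega(\bx)\#\{\text{edges of }\cT_0\text{ at }k\}$. A node with mark $k$ gets label $k$. A node with mark $(ab,\pm)$ gets label $a$ or $b$ by a fair coin. This realizes $\bp'$. If the coin gave $a$ with probability $\frac12\pm\frac{t_n}{2\eta}$ instead, it would realize $\bp(\cdot\,;\bb_n)$; call this the target law. Each mark $(ab,\pm)$ has probability $\eta F(\Omega)$.

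\emph{Step 2: interchangeable nodes.} For $ab\in\cT$, let $s$ maximize $\psi_{ab}$ and write $\lambda_{ab}^*=\lambda_{ab}^s$. This vector differs from $\lambda_a$ and $\lambda_b$. If it equaled some other $\lambda_l$, then
\[
\psi_{al}(r)=\psi_{ab}(rs)-r\psi_{ab}(s)\le(1-r)D_{ab},
\]
so $D_{al}<D_{ab}$. Likewise $D_{bl}<D_{ab}$, which is impossible for an edge of $\cT$. Hence we can fix $\delta>0$ with $\|\lambda^*_{ab}-\lambda_l\|>2\delta$ for all $ab\in\cT$ and all $l$.

Put each node in a set $V'$ independently with probability $1/2$. Define $N_i$ using $\bc'$, and let $N_i'$ count only the neighbors in $V'$. Set
\begin{gather*}
U^+=\{i\notin V':\|2N_i'/d-\lambda_l\|>\delta\text{ for all }l\},\\
U=\{i\in U^+:i\text{ has no neighbor in }U^+\},\qquad U_v=\{i\in U:N_i=v\}.
\end{gather*}
The sets $U^+$ and $U$ depend on the labels only through those in $V'$. No edge joins two nodes of $U$. Therefore permuting the labels within each $U_v$, with $A$ and $V'$ fixed, changes none of these sets. It also preserves the community sizes and the number of edges between or within communities. So it preserves the probability of $(A,V',\bc')$.

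Call two nodes an \emph{$ab$-pair} if they lie in the same $U_v$, one has label $a$ and mark $(ab,-)$, and the other has label $b$ and mark $(ab,+)$. We claim that whp there are at least $\kappa_0nd^{-1/2}e^{-D_{ab}d}$ disjoint $ab$-pairs, for a suitable $\kappa_0>0$.

The affine function $\mathcal L_{ab}$ vanishes at $d\lambda^*_{ab}$. So for large $C$ the set
\[
\mathcal V=\{v\in\mathbb Z^K:\|v-d\lambda^*_{ab}\|\le\sqrt d,\ |\mathcal L_{ab}(v)|\le C\}
\]
has size of order $d^{(K-1)/2}$. For $v\in\mathcal V$, let $Z_v^-$ and $Z_v^+$ count the nodes outside $V'$ with $N_i=v$ and with the first and the second combination of label and mark, respectively. Condition on the labels, the marks and $V'$. Whp they are such that Lemma~\ref{lem:count} applies with $|\mathcal I|\asymp n$. Then, uniformly in $v\in\mathcal V$,
\[
\E Z_v^\pm\asymp nd^{-K/2}e^{-D_{ab}d},
\]
which tends to infinity because $t_n\ge n^{-2/3}$. Hence $\E|Z_v^\pm-\E Z_v^\pm|=o(\E Z_v^\pm)$. It follows that whp $\sum_{v\in\mathcal V}\min(Z_v^-,Z_v^+)\ge2\kappa_0nd^{-1/2}e^{-D_{ab}d}$ for some $\kappa_0>0$.

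It remains to discard the counted nodes that are not in $U$. Condition on the labels and marks, on $i\notin V'$, and on the $i$th row of $A$, with $N_i=v\in\mathcal V$. The coordinates of $N_i'$ are $\Bin(v_k,1/2)$, so $i\in U^+$ with probability $1-o(1)$. For a neighbor $j\notin V'$, the vector $N_j'$ does not involve $i$, and its coordinates are $\Bin(n_k-O(1),\rho_n\bar B_{c_j'k}/2)$. So $j\in U^+$ with probability at most $Ce^{-\kappa d}$. There are $O(d)$ neighbors, so $i\in U$ with probability $1-o(1)$. By Markov's inequality, $o_p(nd^{-1/2}e^{-D_{ab}d})$ nodes are discarded. This proves the claim.

\emph{Step 3: the exchange.} Let $k_n=\lfloor nt_nF(\Omega)/2\rfloor$. For each $ab\in\cT_0$, choose uniformly a collection of $k_n$ disjoint $ab$-pairs, and exchange the two labels in every chosen pair. Pairs for different edges carry different marks, so they do not overlap. If some collection does not exist, change nothing; by Step 2 this has probability $o(1)$. Call the new labels $\bc$.

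Fix $A$, $V'$, and the orbit of $\bc'$ under permutations within the sets $U_v$. By Step 2, $\bc'$ is uniform on this orbit. Given $(A,V',\bc')$, the marks are independent, and the law of each depends only on its node's label. Hence the transition from $\bc'$ to $\bc$ stays in the orbit and commutes with these permutations. It therefore preserves the uniform law. Thus $(A,\bc)$ has exactly the law of $(A,\bc')$, and part (a) of the model holds.

\emph{Step 4: the law of $(\bc,X)$.} In our construction and under the target law alike, the pairs $(c_i,z_i)$ are exchangeable. In both, given all these pairs, the $\bx_i$ are independent with the law of $\bx$ given $z=z_i$. So it suffices to compare the two tables of counts of $(c_i,z_i)$.

The marks have the same law in both, so we condition on them. Suppose that $N$ nodes have mark $(ab,\pm)$. Outside an event of probability $o(1)$, the number of them labeled $a$ is $\Bin(N,\frac12)\pm k_n$ in our construction. Under the target law it is $\Bin(N,\frac12\pm\frac{t_n}{2\eta})$. In both cases the binomials for different marks are independent. Now $N=n\eta F(\Omega)+O_p(\sqrt n)$ and $t_n\to0$. So the two means differ by $O_p(t_n\sqrt n+1)=o_p(\sqrt N)$, and the ratio of the variances tends to one. By the local limit theorem for binomials, the total variation distance tends to zero.

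The vector $\bc$ has exactly its target law, because $\E\bp'(\bx)=\E\bp(\bx;\bb_n)$. By maximal coupling given $\bc$, we can alter $X$ on an event of probability $o(1)$ so that $(\bc,X)$ has exactly the target law. The resulting law $P_n$ lies in $\cP_n(\bb_n)$, and the observed pair $(A,X)$ has changed only on that event.
\end{proof}

\noindent\textbf{\emph{Proof of Theorem~\ref{thm:eff}.}} \emph{Necessity.} Let $\hat\bb$ be oracle efficient, and let $P_n^0$ be the conditionally independent member of $\cP_n(\bb_0)$. We use Lemma~8.14 of \citet{vdV98}. It concerns an i.i.d.\ model that is differentiable in quadratic mean with nonsingular information $I$, and states that every regular estimator with limit $N(\bm0,I^{-1})$ is asymptotically linear, with influence function $I^{-1}$ times the score.

Under conditional independence, $A$ can be generated from $\bc$ and an independent uniform variable. Append such a variable to each $(c_i,\bx_i)$. Then $\hat\bb$ is an estimator in the i.i.d.\ multi-logistic model, to which the lemma applies by Condition~\ref{c2}. Hence, under $P_n^0$,
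\begin{equation}\label{linear}
\sqrt n(\hat\bb-\bb_0)=I^{-1}(\bb_0)\,n^{-1/2}\sum_i\{\bu_{c_i}-\bp(\bx_i;\bb_0)\}\otimes\bx_i+o_p(1).
\end{equation}

Suppose that $\sqrt n\,\epsilon_n\ge\kappa>0$ along a subsequence. Choose a ball $\Omega$ on which some coordinate of $\bx$ is not almost surely constant. Center that coordinate on $\Omega$, rescale it, and set it to zero off $\Omega$. This gives $g$ with $|g|\le\one_\Omega$, $\E g(\bx)=0$ and $\E g(\bx)\bx\ne\bm0$. Apply Lemma~\ref{lem:swap} with $\bb_n=\bb_0$, with $\cT_0$ consisting of the lightest edge $ab$, and with $g_{ab}=g$ and $t_n=\kappa_0\kappa/\sqrt n$.

The density of $P_n'$ with respect to $P_n^0$ is $\prod_i\{1-t_n\xi(c_i,\bx_i)\}$, where
\[
\xi(c,\bx)=g(\bx)\,\frac{\one\{c=a\}-\one\{c=b\}}{p_c(\bx;\bb_0)}
\]
is bounded and centered. By \eqref{linear} and Le Cam's third lemma, $\sqrt n(\hat\bb-\bb_0)$ is asymptotically normal under $P_n'$ with mean
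\[
-\kappa_0\kappa\,I^{-1}(\bb_0)\{(\bu_a-\bu_b)\otimes\E g(\bx)\bx\}\ne\bm0 .
\]
The estimator depends only on $(A,X)$, so it has the same limit under the laws $P_n\in\cP_n(\bb_0)$ given by Lemma~\ref{lem:swap}. This contradicts oracle efficiency.

\emph{Sufficiency.} Let $\bb_n=\bb_0+\bm h/\sqrt n$. Consider the score at $\bb_n$ of the fit defining $\bar\bb$, divided by $\sqrt n$. By Lemma~\ref{lem:refine}, replacing $\bar\bc$ by $\bc$ changes it by $O_p(\tau_n\sqrt n\,\epsilon_n)=o_p(1)$. Restoring the omitted nodes then adds a centered term with second moment at most $2\E[\|\bx\|^2\one\{\|\bx\|>\tau_n\}]\to0$. So the normalized score converges to $N(\bm0,I(\bb_0))$ by the Lindeberg theorem. The Hessian does not involve the labels. Divided by $n$, it converges to $-I(\bb_0)$ uniformly on shrinking neighborhoods of $\bb_0$. Concavity now gives $\sqrt n(\bar\bb-\bb_n)\Rightarrow N(\bm0,I^{-1}(\bb_0))$.

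The same limit holds for $\bor$. For bounded $\bx$, Theorem~\ref{thm:upper}(ii) and Remark~\ref{rem:moving} transfer it to the three likelihood estimators. \hfill$\Box$

\medskip
\noindent\textbf{\emph{Proof of Theorem~\ref{thm:rate}.}} (i) It suffices to find, for large $n$, two admissible laws whose coefficients are $2\kappa r_n^\dagger$ apart and whose $(A,X)$-marginals are within $1/3$ in total variation. If $\epsilon_n^\dagger\le n^{-1/2}$, take the conditionally independent laws at $\bb_0\pm\bm h/\sqrt n$ with $\|\bm h\|$ a small constant. Their Kullback--Leibler divergence is at most $C\|\bm h\|^2$, even with the labels observed.

If $\epsilon_n^\dagger>n^{-1/2}$, take $\cT_0=\cT$, a ball $\Omega$ containing the support of $F$, and $t_n=\kappa_0\epsilon_n^\dagger$. For a small constant $\kappa_1>0$, the map
\[
\bm h\mapsto\E\{\bp(\bx;\bb_0+\kappa_1t_n\bm h)-\bp(\bx;\bb_0-\kappa_1t_n\bm h)\}
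\]
is continuous and odd on the unit sphere of $\mathbb R^{(K-1)p}$. Its values lie in a space of dimension $K-1<(K-1)p$. By the Borsuk--Ulam theorem it vanishes at some $\bm h_n$. Put $\bb_n^\pm=\bb_0\pm\kappa_1t_n\bm h_n$.

For $ab\in\cT$, let $S$ be the component of $a$ after the edge $ab$ is removed, and set $g_{ab}=\{p_S(\cdot\,;\bb_n^+)-p_S(\cdot\,;\bb_n^-)\}/t_n$. Then $\E g_{ab}(\bx)=0$, and $|g_{ab}|\le1$ on $\Omega$ if $\kappa_1$ is small. Moreover
\[
\bp(\bx;\bb_n^+)-\bp(\bx;\bb_n^-)=t_n\sum_{ab\in\cT}g_{ab}(\bx)(\bu_a-\bu_b).
\]
Indeed, the vectors $\bu_a-\bu_b$, $ab\in\cT$, form a basis of the vectors with sum zero, and summing the coordinates in $S$ isolates the coefficient of $ab$. Apply Lemma~\ref{lem:swap} with $\bb_n=\bb_n^+$. It gives $P_n'\in\cP_n(\bb_n^-)$ and $P_n\in\cP_n(\bb_n^+)$ whose $(A,X)$-marginals are at distance $o(1)$.

(ii) By Lemma~\ref{lem:refine}, $\tilde B/\rho_n\to\bar B$ and the class frequencies of $\bar\bc$ converge to $\pi$. So whp $\hat S$ attains $D^\dagger$, and it suffices to treat a fixed such set $S$. By the same lemma, $\one\{\bar c_i\in S\}\ne\one\{c_i\in S\}$ for only $O_p(n\epsilon_n^\dagger)$ nodes. Lemma~\ref{lem:param} and Remark~\ref{rem:moving} give $\|\tilde\bb-\bb_n\|=O_p(n^{-1/2}+\epsilon_n^{1/2})=o_p(1/d)$. Hence whp the feasible set contains $\bb_n$, and it shrinks to $\bb_0$.

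Because of the weights $(1+\|\bx_i\|^2)^{-1}$, each summand of the criterion has uniformly bounded first and second derivatives. With the true labels, the gradient at $\bb_n$ is an average of independent centered terms. With $\bar\bc$, it is therefore $O_p(n^{-1/2}+\epsilon_n^\dagger)$. By the uniform law of large numbers, the Hessian converges uniformly on the feasible set to
\[
2\,\E\big[(1+\|\bx\|^2)^{-1}\nabla p_S(\bx;\bb_0)\nabla p_S(\bx;\bb_0)^T\big],
\]
which is positive definite by Condition~\ref{c5}. The criterion at $\bb^\dagger$ is no larger than at $\bb_n$, so strong convexity gives $\|\bb^\dagger-\bb_n\|=O_p(r_n^\dagger)$. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem[Abbe et~al.(2016)]{ABH16}
Abbe, E., Bandeira, A.~S. and Hall, G. (2016). Exact recovery in the stochastic block model. \emph{IEEE Transactions on Information Theory}, \textbf{62} 471--487.

\bibitem[Abbe et~al.(2022)]{AFW22}
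Abbe, E., Fan, J. and Wang, K. (2022). An $\ell_p$ theory of PCA and spectral clustering. \emph{The Annals of Statistics}, \textbf{50} 2359--2385.

\bibitem[Abbe and Sandon(2015)]{AS15}
Abbe, E. and Sandon, C. (2015). Community detection in general stochastic block models: fundamental limits and efficient recovery algorithms. arXiv:1503.00609.

\bibitem[Asadi et~al.(2026)]{ADJP26}
Asadi, A.~R., Davoodi, A., Javadi, R. and Parvaresh, F. (2026). Exact recovery in the data block model. arXiv:2602.05852.

\bibitem[Bickel and Chen(2009)]{BC09}
Bickel, P.~J. and Chen, A. (2009). A nonparametric view of network models and Newman--Girvan and other modularities. \emph{Proceedings of the National Academy of Sciences}, \textbf{106} 21068--21073.

\bibitem[Bickel et~al.(2013)]{BCCZ13}
Bickel, P., Choi, D., Chang, X. and Zhang, H. (2013). Asymptotic normality of maximum likelihood and its variational approximation for stochastic blockmodels. \emph{The Annals of Statistics}, \textbf{41} 1922--1943.

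\bibitem[Brault et~al.(2020)]{BKM20}
Brault, V., Keribin, C. and Mariadassou, M. (2020). Consistency and asymptotic normality of latent block model estimators. \emph{Electronic Journal of Statistics}, \textbf{14} 1234--1268.

\bibitem[Deshpande et~al.(2018)]{DSMM18}
Deshpande, Y., Sen, S., Montanari, A. and Mossel, E. (2018). Contextual stochastic block models. In \emph{Advances in Neural Information Processing Systems}.

\bibitem[Dreveton et~al.(2023)]{DFF23}
Dreveton, M., Fernandes, F. and Figueiredo, D. (2023). Exact recovery and Bregman hard clustering of node-attributed stochastic block model. In \emph{Advances in Neural Information Processing Systems}.

\bibitem[Gao et~al.(2017)]{GMZZ17}
Gao, C., Ma, Z., Zhang, A.~Y. and Zhou, H.~H. (2017). Achieving optimal misclassification proportion in stochastic block models. \emph{Journal of Machine Learning Research}, \textbf{18}(60) 1--45.

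\bibitem[Horowitz and Manski(1995)]{HM95}
Horowitz, J.~L. and Manski, C.~F. (1995). Identification and robustness with contaminated and corrupted data. \emph{Econometrica}, \textbf{63} 281--302.

\bibitem[Liu et~al.(2026)]{LWY26}
Liu, B., Wang, J. and Yue, M.-C. (2026). Optimal community recovery by spectrally initialized variational EM in general stochastic block models. arXiv:2610.04376.

\bibitem[Mossel et~al.(2016)]{MNS16}
Mossel, E., Neeman, J. and Sly, A. (2016). Consistency thresholds for the planted bisection model. \emph{Electronic Journal of Probability}, \textbf{21}.

\bibitem[Saad and Nosratinia(2018)]{SN18}
Saad, H. and Nosratinia, A. (2018). Community detection with side information: exact recovery under the stochastic block model. arXiv:1805.08901.

\bibitem[van~der Vaart(1998)]{vdV98}
van~der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

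\bibitem[Weng and Feng(2016)]{WF16}
Weng, H. and Feng, Y. (2016). Community detection with nodal information. arXiv:1610.09735. Journal version: Community detection with nodal information: likelihood and its variational approximation, \emph{Stat} (2022). Numbering refers to the arXiv version.

\bibitem[Yun and Prouti\`ere(2016)]{YP16}
Yun, S.-Y. and Prouti\`ere, A. (2016). Optimal cluster recovery in the labeled stochastic block model. In \emph{Advances in Neural Information Processing Systems}.

\bibitem[Zhang and Zhou(2016)]{ZZ16}
Zhang, A.~Y. and Zhou, H.~H. (2016). Minimax rates of community detection in stochastic block models. \emph{The Annals of Statistics}, \textbf{44} 2252--2280.

\bibitem[Zhao et~al.(2012)]{ZLZ12}
Zhao, Y., Levina, E. and Zhu, J. (2012). Consistency of community detection in networks under degree-corrected stochastic block models. \emph{The Annals of Statistics}, \textbf{40} 2266--2292.

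\bibitem[Zhou(2026)]{Zhou26}
Zhou, Z. (2026). Rate-optimal spectral likelihood-ratio clustering in stochastic block models. arXiv:2610.40531.

\bibitem[Zhou and Li(2020)]{ZL20}
Zhou, Z. and Li, P. (2020). Rate optimal Chernoff bound and application to community detection in the stochastic block models. \emph{Electronic Journal of Statistics}, \textbf{14} 1302--1347.

\end{thebibliography}
\end{document}
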